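\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\DTE}{\mathrm{DTE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\marg}{\mathrm{marg}}
\newcommand{\joint}{\mathrm{joint}}

\title{\textbf{When Is a Relaxation of\\ Unconfoundedness Redundant?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
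This paper determines when a relaxation of unconfoundedness says anything that the $c$-dependence bounds of Masten, Poirier, and Ren (2025) have not already said. We consider all restrictions on the distribution of the latent odds ratio. We call a restriction redundant for a parameter if its sharp bounds are a function of the $c$-dependence bounds. For the cdfs of potential outcomes, every relaxation is redundant. For the average treatment effect (ATE), a relaxation is redundant if and only if it is a bound in the convex order. For the distribution of treatment effects (DTE), it is redundant if and only if it restricts nothing but the range of the odds ratio, as Rosenbaum's model does. The only relaxations redundant for both are the $c$-dependence models themselves. We give conversion formulas that hold for any distribution of outcomes and covariates. When the ATE bounds cannot be converted, we find the exact set of values they can take, and show that the extra bias is limited by a sharp logarithmic factor.
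\end{abstract}

\section{Introduction}

Observational studies commonly assume unconfoundedness and then ask whether their conclusions survive a limited failure of that assumption. There are now many definitions of a limited failure. Masten, Poirier, and Ren (2025), henceforth MPR, ask how these definitions are related. They give two reasons to care. Related robustness checks might be consolidated, and they should not be counted as separate evidence. MPR then construct a class of relaxations, called $c$-dependence, which contains two of the leading proposals. This leaves their question open for everything outside that class. Suppose a study reports its $c$-dependence bounds. Would a reader learn anything by also asking for bounds under Rosenbaum's model, or under a divergence constraint?

Knowing which models are nested does not settle this question. The obstacle is covariates. Reported bounds are averages over covariate cells, and each relaxation solves its own nonlinear problem inside every cell before averaging. It is not evident that one such average can ever be recovered from others.

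This paper makes two contributions. First, we classify all restrictions on the distribution of the latent odds ratio by whether their sharp bounds can be recovered from the $c$-dependence bounds. When they can, we call the restriction \emph{redundant}. The answer depends on the parameter, as table \ref{tab:summary} shows. Rosenbaum's model, for instance, adds information about the ATE but none about the DTE. The conditions for these two parameters hold together only for $c$-dependence, so they also characterize MPR's class.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & cdf of $Y_x$ & ATE & DTE \\
\hline
Redundant relaxations & all & convex order & range \\
\hline
Rosenbaum's model & yes & no & yes \\
Total variation bound & yes & yes & no \\
$\chi^2$ divergence bound & yes & no & no \\
\hline
\end{tabular}
\caption{Redundancy given the $c$-dependence bounds on the same parameter. As in MPR, the DTE is studied under the marginal version of each relaxation.}\label{tab:summary}
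\end{table}

Second, we measure how much a non-redundant relaxation can add about the ATE. We derive the exact interval of bounds it can produce, given the $c$-dependence bounds. Its worst case bias exceeds that of the $c$-dependence models it contains by at most a logarithmic factor, and this factor cannot be improved. For Rosenbaum's model we compute the exact factor, which is below four.

Section \ref{sec:setup} sets up the model. Section \ref{sec:relax} defines relaxations and redundancy. Section \ref{sec:general} gives the classification, and section \ref{sec:analytical} gives the quantitative results. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\subsection*{Related Literature}

The marginal sensitivity model (MSM) is due to Tan (2006), and conditional $c$-dependence to Masten and Poirier (2018). Dorn and Guo (2023) and Dorn, Guo, and Kallus (2024) obtain sharp ATE bounds under the MSM. MPR unify the two models and bound many more parameters. Outside their class, Yadlowsky et al.\ (2022) study the model of Rosenbaum (2002), and Jin, Ren, and Zhou (2022) study $f$-divergence constraints. Bonvini and Kennedy (2022), Zhang and Zhao (2022), and Huang and Pimentel (2025) restrict confounding on average across covariates. Frauen et al.\ (2024) define a class of transformation invariant models that is close to ours and compute bounds numerically. These papers derive bounds from the data distribution. We ask when bounds can be derived from other bounds.

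Earlier comparisons of relaxations are mostly inclusions. Zhao, Small, and Bhattacharya (2019) place Rosenbaum's model between two MSMs. Rambachan, Coston, and Kennedy (2023) relate several models for binary outcomes. Huang and Pimentel (2025) give conditions under which their bounds are narrower than MSM bounds. We know of no earlier necessary and sufficient conditions for one family of bounds to determine another.

Several of our tools come from elsewhere. Describing a pair of distributions by one concave curve goes back to the comparison of experiments (Blackwell 1953), and Dong, Roth, and Su (2022) use it to organize definitions of privacy. Within one covariate cell and one treatment arm, a bound on a mean is a law invariant risk measure. Our decomposition of concave curves into two-piece curves is the one behind the representation of Kusuoka (2001). Our envelope $\varphi_x$ and its integral correspond to the fundamental function and the Lorentz norm; see Fr\"ohlich and Williamson (2024). Delbaen (2013) computes this envelope for expectiles, which are the one-arm bounds in Rosenbaum's model. These results concern a single distribution, so they do not address covariates or the DTE. For the DTE we build on Makarov (1982) and Fan and Park (2010). The logarithm in theorem \ref{thm:log} comes from the equal revenue calculation familiar in monopoly pricing. Our use of the Borsuk--Ulam theorem follows DeVore, Howard, and Micchelli (1989).

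\subsubsection*{Notation}

We write $\id$ for the identity map on $[0,1]$ and $\Leb$ for Lebesgue measure. Inequalities between functions are pointwise. The quantile function of a cdf $F$ is $F^{-1}(\tau) := \inf\{y : F(y)\ge\tau\}$. For $u,s\in[0,1]$, let
\[
g(u,s) := \min\{u(1-s),\, s(1-u)\}.
\]

\section{Setup and Target Parameters}\label{sec:setup}

Let $X\in\{0,1\}$ be a treatment, $(Y_1,Y_0)$ real potential outcomes, and $W$ a vector of covariates. The observed outcome is $Y=XY_1+(1-X)Y_0$. We call the law of $(Y,X,W)$ the \emph{data distribution}. Let
\[
p_{x|w} := \P(X=x\mid W=w), \qquad F_x(y\mid w) := \P(Y\le y\mid X=x,W=w).
\]
Every data distribution we consider satisfies the following condition.

\begin{assumption}\label{assn:main}
$\E|Y|<\infty$, and $p_{1|w}$ is bounded away from zero and one.
\end{assumption}

Outcomes may be discrete, continuous, or mixed, and the covariate distribution is arbitrary. The \emph{sharp bounds} on a parameter are the infimum and supremum of its identified set. We study one parameter of each of the three main kinds in MPR.

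\begin{example}[Marginal Distributions]
For $x\in\{0,1\}$ and $y\in\R$, let $F_{Y_x}(y):=\P(Y_x\le y)$. Its \emph{baseline} value, meaning its value under unconfoundedness, is $\E[F_x(y\mid W)]$. Quantile treatment effects (QTEs) are built from these cdfs.
\end{example}

\begin{example}[Average Treatment Effect]
Let $\ATE:=\E(Y_1-Y_0)$, with baseline value $\ATE_0$. When studying means we require the potential outcomes to be integrable.
\end{example}

\begin{example}[Distribution of Treatment Effects]
For $z\in\R$, let $\DTE(z):=\P(Y_1-Y_0\le z)$.
\end{example}

\section{Relaxations and Redundancy}\label{sec:relax}

Let $\cT$ be the set of concave increasing bijections from $[0,1]$ to itself. We call its elements curves. The smallest curve is $\id$. Each curve has one-sided derivatives $T'(0)\in[1,\infty]$ and $T'(1)\in[0,1]$.

\begin{definition}[$T$-dependence]
Let $T\in\cT$. A random vector $V$ is \emph{$T$-dependent at $w$} if, for all Borel sets $A$,
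\[
\P(V\in A\mid X=0,W=w)\le T\big(\P(V\in A\mid X=1,W=w)\big).
\]
\end{definition}

The case $T=\id$ is conditional independence. To interpret other curves, suppose the latent propensity score $\P(X=1\mid V,W=w)$ lies in $(0,1)$. Let $\mathrm{OR}$ be the ratio of its odds to the odds of $p_{1|w}$. By Bayes' rule, $1/\mathrm{OR}$ is the density of $V$ among the untreated relative to the treated. By the Neyman--Pearson lemma there is a smallest $T$ for which $V$ is $T$-dependent. Its slope at $u$ is the $1-u$ quantile of $1/\mathrm{OR}$ given $X=1$ and $W=w$. Restricting the distribution of the latent odds ratio is therefore the same as restricting this curve.

\begin{definition}[Relaxation]\label{def:relax}
A \emph{relaxation} is a nonempty set $\cR\subseteq\cT$ such that
\begin{enumerate}
\item if $T\in\cR$, $S\in\cT$, and $S\le T$, then $S\in\cR$;
\item if $T_n\in\cR$ converges pointwise to $T\in\cT$, then $T\in\cR$.
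\end{enumerate}
Its \emph{marginal version} assumes that, for each $x$ and $w$, $Y_x$ is $T$-dependent at $w$ for some $T\in\cR$. Its \emph{joint version} assumes that, for each $w$, $(Y_1,Y_0)$ is $T$-dependent at $w$ for some $T\in\cR$.
\end{definition}

The curve may vary with $w$, and in the marginal version also with $x$. Condition 1 is a normalization, because $S$-dependence implies $T$-dependence. Condition 2 says that $\cR$ is closed. The set $\cR$ itself is the same in all covariate cells. We drop that requirement in section \ref{sec:budget}.

\subsection{$c$-dependence and the Marginal Sensitivity Model}

For $0<a\le1\le b<\infty$, let
\[
T_{a,b}(u):=\min\{bu,\ 1-a(1-u)\}.
\]
A vector is $T_{a,b}$-dependent exactly when $\mathrm{OR}\in[1/b,1/a]$ almost surely. By MPR's proposition 1, this is their $c$-dependence assumption with odds ratio bounds that do not vary with $w$. We call $\{T\in\cT:T\le T_{a,b}\}$ the \emph{$c$-dependence model} $(a,b)$. The MSM with parameter $\Lambda$ is the model $(1/\Lambda,\Lambda)$.

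We will also index these curves by their kinks. For $0<s\le t<1$, let $T^{s,t}$ be the piecewise linear curve through $(0,0)$, $(s,t)$, and $(1,1)$. It equals $T_{a,b}$ with $a=(1-t)/(1-s)$ and $b=t/s$.

\subsection{Convex Order and Range Relaxations}

Two generalizations of $c$-dependence appear in our results.

\begin{definition}[Convex Order and Range Relaxations]
$\cR$ is a \emph{convex order relaxation} if $\cR=\{T\in\cT:T\le H\}$ for some concave $H:[0,1]\to[0,1]$. It is a \emph{range relaxation} if, whenever $T\in\cR$, every curve whose slopes lie in $[T'(1),T'(0)]$ is also in $\cR$.
\end{definition}

A convex order relaxation says that the latent variable is no more informative about treatment than one fixed benchmark. The benchmark $H$ could be the curve of an observed covariate. The choice $H(u)=\min\{u+\delta,1\}$ bounds total variation distance by $\delta\in(0,1)$.

A range relaxation restricts only the smallest and largest values of the odds ratio. The leading case is Rosenbaum's model, in which the latent odds of two units with the same covariates differ by a factor of at most $\Gamma>1$:
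\[
\cR_\Gamma:=\{T\in\cT: T'(0)\le\Gamma\,T'(1)\}.
\]

An $f$-divergence bound has the form $\{T\in\cT:\int_0^1 f(T'(u))\,du\le\delta\}$ for a convex $f\ge0$. The $\chi^2$ bound uses $f(r)=(r-1)^2$. The $\chi^2$ and total variation bounds allow arbitrarily extreme slopes without allowing every curve, so they are not range relaxations. The $\chi^2$ bound and $\cR_\Gamma$ each have many maximal curves, so they are not convex order relaxations.

\subsection{Sharp Bounds and Redundancy}

We first extend MPR's bounds to an arbitrary relaxation. Define the vertical and horizontal gaps between a curve and the diagonal, and their envelopes:
\[
\gamma_1^T(u):=T(u)-u,\qquad \gamma_0^T(u):=u-T^{-1}(u),\qquad \varphi_x(u):=\sup_{T\in\cR}\gamma_x^T(u).
\]
Also define
\begin{align*}
\beta_x(T,w)&:=p_{1-x|w}\int_\R\gamma_x^T\big(F_x(y\mid w)\big)\,dy,\\
d_1(T,w)&:=\sup_y\big\{F_0(y-z\mid w)-T(F_1(y\mid w))\big\},\\
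d_0(T,w)&:=\sup_y\big\{T^{-1}(F_0(y-z\mid w))-F_1(y\mid w)\big\}.
\end{align*}

\begin{proposition}[Sharp Bounds]\label{prop:bounds}
Let $\cR$ be a relaxation.
\begin{enumerate}
\item Write $F_x$ for $F_x(y\mid W)$. Under either version of $\cR$, the sharp bounds on $F_{Y_1}(y)$ are
\[
\E[F_1-p_{0|W}\varphi_1(1-F_1)]\quad\text{and}\quad\E[F_1+p_{0|W}\varphi_1(F_1)].
\]
Those on $F_{Y_0}(y)$ are $\E[F_0-p_{1|W}\varphi_0(F_0)]$ and $\E[F_0+p_{1|W}\varphi_0(1-F_0)]$.
\item Under either version, the sharp lower bound on $\E Y_1$ and the sharp upper bound on $\E Y_0$ lie at distance $\E[\sup_{T\in\cR}\beta_x(T,W)]$ from their baselines, with $x=1$ and $x=0$ respectively. Under version $i\in\{\marg,\joint\}$ the sharp lower bound on the ATE is $\ATE_0-\Bias^i$, where
\[
\Bias^{\marg}:=\E\Big[\sum_x\sup_{T\in\cR}\beta_x(T,W)\Big],\qquad
\Bias^{\joint}:=\E\Big[\sup_{T\in\cR}\sum_x\beta_x(T,W)\Big].
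\]
\item Under the marginal version, the sharp upper bound on $\DTE(z)$ is $1-\pi_\cR(z)$, where
\[
\pi_\cR(z):=\E\Big[\sum_xp_{1-x|W}\inf_{T\in\cR}d_x(T,W)\Big].
\]
\end{enumerate}
\end{proposition}

The opposite bounds on means follow by changing the sign of the outcome. We can now state our main definition.

\begin{definition}[Redundancy]
A version of $\cR$ is \emph{redundant} for a parameter $\theta$ if the following holds. Whenever two data distributions have the same sharp bounds on $\theta$ under that version of every $c$-dependence model $(a,b)$, they have the same sharp bounds on $\theta$ under that version of $\cR$.
\end{definition}

If $\cR$ is redundant, a reader can compute its bounds from the reported $c$-dependence bounds without seeing the data. If it is not, two studies can report identical $c$-dependence bounds while some conclusion survives $\cR$ in one study and fails in the other.

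\section{General Redundancy Results}\label{sec:general}

\subsection{Marginal Distributions}

Fix $y$. Let $\Delta^+(\Lambda)$ and $\Delta^-(\Lambda)$ be the distances from the baseline value of $F_{Y_1}(y)$ to its upper and lower MSM bounds. For $\Lambda>1$, set
\begin{equation}\label{eq:K}
K\Big(\frac1{1+\Lambda}\Big):=\frac{\Delta^+(\Lambda)}{\Lambda-\Lambda^{-1}},\qquad
K\Big(\frac\Lambda{1+\Lambda}\Big):=\frac{\Delta^-(\Lambda)}{\Lambda-\Lambda^{-1}},
\end{equation}
and define $K(1/2)$ by continuity. Thus $K$ is the usual MSM sensitivity plot with rescaled axes.

\begin{theorem}\label{thm:cdf}
Both versions of every relaxation are redundant for $F_{Y_1}(y)$ and for $F_{Y_0}(y)$. The MSM bounds alone determine their sharp bounds. If $\varphi_1$ is concave and continuous on $[0,1]$, let $\rho$ be the nonnegative measure $-\varphi_1''$. Then the distances from the baseline to the sharp upper and lower bounds on $F_{Y_1}(y)$ are
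\begin{equation}\label{eq:convert}
\int K(s)\,\rho(ds)\qquad\text{and}\qquad\int K(1-s)\,\rho(ds).
\end{equation}
\end{theorem}

The weights $\rho$ do not depend on the data. In Rosenbaum's model, $\varphi_1(u)=\Gamma u/(1+(\Gamma-1)u)-u$, and the first expression in \eqref{eq:convert} becomes
\[
2\Gamma(\Gamma-1)\int_1^\infty\frac{\Lambda}{\Lambda-1}\left[\frac{\Delta^+(\Lambda)}{(\Lambda+\Gamma)^3}+\frac{\Delta^-(\Lambda)}{(1+\Gamma\Lambda)^3}\right]d\Lambda.
\]

Bounds on quantiles are inverses of bounds on cdfs, apart from the countably many quantile levels at which an inverse jumps. Hence the MSM bounds on the quantile functions of $Y_1$ and $Y_0$ determine the corresponding bounds under every relaxation. They also determine the QTE bounds under every marginal version, since that version restricts the two arms separately.

\subsection{Average Treatment Effects}

Define measures $M_1$ and $M_0$ on $(0,1)$ by
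\[
M_x(A):=\E\big[p_{1-x|W}\,\Leb\{y:F_x(y\mid W)\in A\}\big],
\]
and let
\begin{equation}\label{eq:U}
U:=\int\varphi_1\,dM_1+\int\varphi_0\,dM_0.
\end{equation}
The quantity $U$ is the bias obtained by integrating the cdf bounds over $y$. The MSM bounds on $\E Y_x$ reveal $K_x(s):=\int g(u,s)\,M_x(du)$ by the same rescaling as in \eqref{eq:K}, and $M_x=-K_x''$. So $U$ can always be computed from reported bounds. It need not be the sharp bias, because different values of $y$ may call for different curves.

\begin{theorem}\label{thm:ate}
Either version of $\cR$ is redundant for the ATE if and only if $\cR$ is a convex order relaxation. In that case $\Bias^{\marg}=\Bias^{\joint}=U$.
\end{theorem}

The proof of necessity shows more. For any other relaxation, there are two data distributions with different ATE bounds whose $c$-dependence bounds agree on the ATE, on both cdfs at every $y$, and on the DTE at every $z$.

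\subsection{The Distribution of Treatment Effects}

The DTE bounds take a supremum over $y$ inside each cell, so they are not linear in the curve. Averaging $c$-dependence bounds no longer works. They satisfy an exact inclusion--exclusion formula instead.

\begin{theorem}\label{thm:dte}
Fix $z\in\R$. The marginal version of $\cR$ is redundant for $\DTE(z)$ if and only if $\cR$ is a range relaxation.

Specifically, let $D(a,b)$ be the sharp upper bound on $\DTE(z)$ under the marginal $c$-dependence model $(a,b)$. Suppose $\cR$ is the union of the models $(a_1,b_1),\dots,(a_n,b_n)$, where $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$. Then the sharp upper bound under $\cR$ is
\begin{equation}\label{eq:IE}
\sum_{i=1}^nD(a_i,b_i)-\sum_{i=1}^{n-1}D(a_{i+1},b_i).
\end{equation}
For a general range relaxation, it is the limit of \eqref{eq:IE} along a sequence of finite unions that depends only on $\cR$. The same statements hold for lower bounds.
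\end{theorem}

For Rosenbaum's model, let the $a_i$ run through nested grids on $[1/\Gamma,1]$ with mesh tending to zero, and set $b_i=\Gamma a_i$. Expression \eqref{eq:IE} is in general larger than $\max_iD(a_i,b_i)$, because the least favorable $i$ varies across covariate cells. The formula recovers the total effect of this variation without revealing which cell uses which $i$.

Combining theorems \ref{thm:ate} and \ref{thm:dte} characterizes $c$-dependence.

\begin{corollary}\label{cor:char}
The marginal version of $\cR$ is redundant for both the ATE and $\DTE(z)$ if and only if
\[
\cR=\{T\in\cT:a\le T'(1)\text{ and }T'(0)\le b\}\qquad\text{for some }0\le a\le1\le b\le\infty.
\]
\end{corollary}

These are the $c$-dependence models, together with the limits in which one or both odds ratio bounds are absent. Every other relaxation can add information about the ATE or the DTE.

\section{Analytical Bounds on Additional Evidence}\label{sec:analytical}

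We now ask how much a relaxation can add about the ATE. We state results for the lower bound.

\subsection{The Set of Possible ATE Bounds}

Let $U$ be as in \eqref{eq:U}, and define
\[
L^{\marg}:=\sum_x\sup_{T\in\cR}\int\gamma_x^T\,dM_x,\qquad
L^{\joint}:=\sup_{T\in\cR}\sum_x\int\gamma_x^T\,dM_x.
\]

\begin{theorem}\label{thm:range}
Fix a data distribution, and consider all data distributions that share its $c$-dependence bounds on $\E Y_1$ and $\E Y_0$. For every relaxation and $i\in\{\marg,\joint\}$, the minimum of $\Bias^i$ over this class is $L^i$ and the maximum is $U$. If $U<\infty$, every value in between occurs. The minimizer and the maximizer can be chosen independently of $\cR$ and $i$.
\end{theorem}

Consider the conclusion that the ATE is positive. If $\ATE_0>U$, it survives $\cR$. If $\ATE_0<L^i$, it does not. In the remaining cases the new analysis must be run. The minimizer has the same outcome distribution in every cell, while the maximizer has two-point outcome distributions that differ across cells. So what a new relaxation reveals is how outcome distributions vary with covariates.

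Next we bound the gap for all relaxations at once. Let $C$ be the supremum of the bias over the $c$-dependence models contained in $\cR$, so that $C\le L^{\joint}\le L^{\marg}$. Let
\[
B:=\int(1-u)\,M_1(du)+\int u\,M_0(du).
\]
This is the bias when $\cR=\cT$, and also the limit of the MSM bias as $\Lambda\to\infty$.

\begin{theorem}\label{thm:log}
Suppose $0<2C\le B<\infty$. For every relaxation and either version,
\[
C\le\Bias^i\le U\le 2C\Big(1+\log\frac{B}{2C}\Big).
\]
The last expression is the supremum of $\Bias^i$ over all relaxations and data distributions whose values of $C$ and $B$ are no larger than the given ones.
\end{theorem}

If $B<2C$, then $U\le B<2C$ directly.

\subsection{Rosenbaum's Model}

Rosenbaum's model lies between the MSMs with parameters $\sqrt\Gamma$ and $\Gamma$. The ratio of their biases can approach $\sqrt\Gamma+1$, which is unbounded in $\Gamma$. The interval in theorem \ref{thm:range} has a bounded ratio.

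\begin{proposition}\label{prop:rosenbaum}
Let $\cR=\cR_\Gamma$. Let $\tau\in(1/2,1)$ be the unique solution of
\begin{equation}\label{eq:tau}
(1-\tau)^2=2\int_0^\tau\frac{t}{\Gamma-(\Gamma-1)t}\,dt.
\end{equation}
Over data distributions with $U>0$, we have $\sup U/L^{\marg}=2$ and $\sup U/L^{\joint}=4\tau$.
\end{proposition}

The constant $4\tau$ increases from $2$ to $4$ as $\Gamma$ goes from $1$ to $\infty$. It is about $2.24$ at $\Gamma=2$ and $2.80$ at $\Gamma=10$.

\subsection{Finitely Many Robustness Checks}

Our conversions use the whole MSM plot, while a table reports finitely many numbers. One might hope to summarize the plot more efficiently by reporting several different relaxations. The next result shows that the gain is at most a factor of two.

A \emph{check} is one of the two sharp ATE bounds under a version of some relaxation. Fix $\bar\Lambda>1$ and a list of $m$ checks. Take two data distributions that agree on $\ATE_0$ and on all $m$ checks. Form the ratio of their distances from $\ATE_0$ to the lower MSM bound, and likewise for the upper bound. The \emph{error factor} of the list is the supremum of these ratios over all such pairs and all $\Lambda\in(1,\bar\Lambda]$, with $0/0:=1$.

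\begin{proposition}\label{prop:finite}
Every list of $m$ checks has error factor at least $(\bar\Lambda^{1/m}+\bar\Lambda^{-1/m})/2$. For even $m$, the lower and upper MSM bounds at $\Lambda=\bar\Lambda^{(2j-1)/m}$, $j=1,\dots,m/2$, have error factor at most $\bar\Lambda^{1/m}$.
\end{proposition}

\subsection{Restrictions on Average Confounding}\label{sec:budget}

MPR leave open how their class relates to mixture and variance-based relaxations. These let cells share a budget, so they fall outside definition \ref{def:relax}. Let $\kappa(p,T)\in[0,\infty]$ be a Borel cost function that is nondecreasing in $T$, with $\kappa(p,\id)=0$. A \emph{budget relaxation} assumes $T_w$-dependence at each $w$, for some measurable choice of curves satisfying
\[
\E\,\kappa(p_{1|W},T_W)\le\bar\kappa,
\]
where $\bar\kappa>0$. For a like-for-like comparison, in this subsection we let $(a,b)$ be any function of $p_{1|w}$.

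\begin{proposition}\label{prop:budget}\hfill
\begin{enumerate}
\item Suppose $t\mapsto\kappa(p,T^{s,t})$ is convex for each $(p,s)$. Then the $c$-dependence bounds on $F_{Y_1}(y)$ determine its sharp bounds under the budget relaxation.
\item Fix a data distribution with $\E\,\kappa(p_{1|W},T_{1/\Lambda,\Lambda})<\infty$ for all $\Lambda$. Among data distributions sharing its $c$-dependence bounds on $\E Y_1$ and $\E Y_0$, the supremum of the bias under the budget relaxation is $B$.
\end{enumerate}
\end{proposition}

Part 1 applies to $Y_0$ after relabeling treatments. Its convexity condition holds for weighted $f$-divergences, which include the second moment restrictions of Zhang and Zhao (2022) and Huang and Pimentel (2025). It also holds for $\kappa(p,T)=1-T'(1)$, a contamination share in the spirit of Bonvini and Kennedy (2022). These relaxations therefore add nothing about marginal distributions. For the ATE, absent known limits on the outcome, the $c$-dependence bounds place no useful ceiling on their bias.

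\section{Conclusion}\label{sec:conclusion}

We classified the relaxations of unconfoundedness whose sharp bounds can be recovered from $c$-dependence bounds. For marginal distributions, the MSM plot is enough. For the ATE, only relaxations that are not convex order bounds add information. For the DTE, only relaxations that go beyond the range of the odds ratio do.

Three questions remain. First, we have not classified joint versions for the DTE or the QTE. Second, we have not treated models that also restrict how a confounder affects outcomes. Third, our results concern population bounds. Because the weights in \eqref{eq:convert} are nonnegative, one simultaneous upper confidence band for $K$ bounds these distances for every $\rho$ at once, even for a $\rho$ chosen after seeing the data. We have not studied the efficiency of that procedure.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

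\textsc{Blackwell, D.} (1953): ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, 24, 265--272.

\textsc{Bonvini, M. and E. H. Kennedy} (2022): ``Sensitivity analysis via the proportion of unmeasured confounding,'' \emph{Journal of the American Statistical Association}, 117, 1540--1550.

\textsc{Delbaen, F.} (2013): ``A remark on the structure of expectiles,'' arXiv:1307.5881.

\textsc{DeVore, R. A., R. Howard, and C. Micchelli} (1989): ``Optimal nonlinear approximation,'' \emph{Manuscripta Mathematica}, 63, 469--478.

\textsc{Dong, J., A. Roth, and W. J. Su} (2022): ``Gaussian differential privacy,'' \emph{Journal of the Royal Statistical Society Series B}, 84, 3--37.

\textsc{Dorn, J. and K. Guo} (2023): ``Sharp sensitivity analysis for inverse propensity weighting via quantile balancing,'' \emph{Journal of the American Statistical Association}, 118, 2645--2657.

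\textsc{Dorn, J., K. Guo, and N. Kallus} (2024): ``Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding,'' \emph{Journal of the American Statistical Association}.

\textsc{Fan, Y. and S. S. Park} (2010): ``Sharp bounds on the distribution of treatment effects and their statistical inference,'' \emph{Econometric Theory}, 26, 931--951.

\textsc{Frauen, D., F. Imrie, A. Curth, V. Melnychuk, S. Feuerriegel, and M. van der Schaar} (2024): ``A neural framework for generalized causal sensitivity analysis,'' \emph{International Conference on Learning Representations}.

\textsc{Fr\"ohlich, C. and R. C. Williamson} (2024): ``Risk measures and upper probabilities: Coherence and stratification,'' \emph{Journal of Machine Learning Research}, 25.

\textsc{Huang, M. and S. D. Pimentel} (2025): ``Variance-based sensitivity analysis for weighting estimators results in more informative bounds,'' \emph{Biometrika}, 112.

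\textsc{Jin, Y., Z. Ren, and Z. Zhou} (2022): ``Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective,'' arXiv:2203.04373.

\textsc{Kusuoka, S.} (2001): ``On law invariant coherent risk measures,'' \emph{Advances in Mathematical Economics}, 3, 83--95.

\textsc{Makarov, G.} (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory of Probability \& its Applications}, 26, 803--806.

\textsc{Masten, M. A. and A. Poirier} (2018): ``Identification of treatment effects under conditional partial independence,'' \emph{Econometrica}, 86, 317--351.

\textsc{Masten, M. A., A. Poirier, and M. Ren} (2025): ``A general approach to relaxing unconfoundedness,'' arXiv:2501.15400.

\textsc{Rambachan, A., A. Coston, and E. Kennedy} (2023): ``Robust design and evaluation of predictive algorithms under unobserved confounding,'' arXiv:2212.09844.

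\textsc{Rosenbaum, P. R.} (2002): \emph{Observational Studies}, Springer, second ed.

\textsc{Tan, Z.} (2006): ``A distributional approach for causal inference using propensity scores,'' \emph{Journal of the American Statistical Association}, 101, 1619--1637.

\textsc{Yadlowsky, S., H. Namkoong, S. Basu, J. Duchi, and L. Tian} (2022): ``Bounds on the conditional and average treatment effect with unobserved confounding factors,'' \emph{Annals of Statistics}, 50, 2587--2615.

\textsc{Zhang, Y. and Q. Zhao} (2022): ``An average-case sensitivity analysis for unmeasured confounding,'' arXiv:2211.04697.

\textsc{Zhao, Q., D. S. Small, and B. B. Bhattacharya} (2019): ``Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap,'' \emph{Journal of the Royal Statistical Society Series B}, 81, 735--761.
\par\endgroup

\appendix

\section{Proofs for Section \ref{sec:relax}}

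\begin{lemma}[Properties of Curves]\label{lem:curves}\hfill
\begin{enumerate}
\item If $T_n\to T$ pointwise in $\cT$, then $T_n\to T$ and $T_n^{-1}\to T^{-1}$ uniformly.
\item If $S,T\in\cT$, then $\min\{S,T\}\in\cT$. The least concave majorant $S\vee T$ of $\max\{S,T\}$ is also in $\cT$.
\item Every relaxation contains a dense sequence $T_1,T_2,\dots$ of curves, each with slopes bounded away from $0$ and $\infty$.
\item If $T\in\cT$ and $u\in(0,1)$, then $T^{u,T(u)}\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
\textbf{Part 1:} Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly. Also $\sup_v|T_n^{-1}(v)-T^{-1}(v)|=\sup_u|T^{-1}(T(u))-T^{-1}(T_n(u))|$, and $T^{-1}$ is uniformly continuous.

\textbf{Part 2:} The first claim is immediate. The region of the unit square under $S\vee T$ is the convex hull of the regions under $S$ and $T$. It is compact, meets the left edge only at $(0,0)$, and meets the top edge only at $(1,1)$. So $S\vee T$ is continuous, vanishes at zero, and is strictly increasing.

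\textbf{Part 3:} For $T\in\cR$, the curves $\min\{T,T_{1/k,k}\}$ are in $\cR$, have slopes in $[1/k,k]$, and converge to $T$. Subsets of $C[0,1]$ are separable.

\textbf{Part 4:} This is concavity of $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
\textbf{Step 1: Validity.} Condition on $W=w$ and drop it from the notation. Let $G_x$ be the cdf of $Y_x$ given $X=1-x$, so that $F_{Y_x}=p_xF_x+p_{1-x}G_x$. Applying $T$-dependence of the relevant potential outcome to $(-\infty,y]$ and its complement gives
\begin{align}
G_1&\le T(F_1), & G_0&\ge T^{-1}(F_0),\label{eq:first}\\
1-G_1&\le T(1-F_1), & 1-G_0&\ge T^{-1}(1-F_0).\label{eq:second}
\end{align}
This gives the bounds in part 1. The difference between the means of $F_x$ and $G_x$ is $\int(G_x-F_x)\,dy$, which gives the bounds in part 2. For part 3, apply
\[
\P(Y_1-Y_0>z)\ge\P(Y_0\le y-z)-\P(Y_1\le y)
\]
conditional on each value of $X$, and use \eqref{eq:first}.

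\textbf{Step 2: Attainment for a given curve.} Let $Z$ be uniform on $(0,1)$ given $X=1$, and let it have cdf $T$ given $X=0$. Because $T'$ is nonincreasing, $\int_AT'\le T(\Leb(A))$ for all Borel $A$. So $Z$, and every function of $Z$, is $T$-dependent. Set
\[
Y_1=F_1^{-1}(Z),\qquad Y_0=F_0^{-1}(T(Z)).
\]
Since $T(Z)$ is uniform given $X=0$, this reproduces the data. Both inequalities in \eqref{eq:first} hold with equality. Using $F_1^{-1}(1-Z)$ and $F_0^{-1}(1-T(Z))$ gives equality in \eqref{eq:second}.

The marginal version restricts only the laws of $Y_1$ and of $Y_0$ given $X$. Under it we may therefore use different curves for the two potential outcomes, and couple them in any way given $X$. Suppose $J_1$ and $J_0$ are their cdfs given one value of $X$, and let $d=\sup_y\{J_0(y-z)-J_1(y)\}$. With $V$ uniform, set $Y_1=J_1^{-1}(V)$ and $Y_0=J_0^{-1}(V+d \bmod 1)$. If $V<1-d$, then $J_1(Y_0+z)\ge J_0(Y_0)-d\ge V$, so $Y_1\le Y_0+z$. Hence $\P(Y_1-Y_0>z)\le d$, and the bound from step 1 is attained.

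\textbf{Step 3: Choice of curves.} By lemma \ref{lem:curves}.1, $\gamma_x^T(u)$ and $d_x(T,w)$ are continuous in $T$. By Fatou's lemma, $\beta_x(T,w)$ is lower semicontinuous in $T$. So each supremum or infimum over $\cR$ in the proposition can be taken over the sequence in lemma \ref{lem:curves}.3, and is measurable in $w$. At each $w$, apply step 2 with the first best curve among $T_1,\dots,T_n$. The resulting model is measurable in $w$. Its potential outcomes are integrable, because $G_x$ has a density relative to $F_x$ that is bounded uniformly in $w$. Let $n\to\infty$ and use monotone convergence.
\end{proof}

\section{Proofs for Section \ref{sec:general}}

The next lemma records standard facts about $g$, the Green's function of the interval $(0,1)$.

\begin{lemma}\label{lem:green}\hfill
\begin{enumerate}
\item Let $N$ be a measure on $(0,1)$ with $\int u(1-u)\,dN<\infty$. Then $s\mapsto\int g(u,s)\,N(du)$ is finite and concave, with distributional second derivative $-N$. In particular it determines $N$.
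\item Let $\varphi$ be concave and continuous on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. Then $\varphi(u)=\int g(u,s)\,\rho(ds)$, where $\rho=-\varphi''$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:green}]
We have $g(u,s)\le u(1-u)$, and $g(u,\cdot)$ is concave with second derivative $-\delta_u$. Fubini's theorem gives part 1. For part 2, on $[\varepsilon,1-\varepsilon]$ the function $\varphi$ equals its chord plus the integral of that interval's Green's function against $\rho$, since both sides have the same second derivative and boundary values. Let $\varepsilon\downarrow0$ and use monotone convergence.
\end{proof}

We use the following identities repeatedly. For $T=T^{s,t}$,
\begin{equation}\label{eq:tent}
\gamma_1^T(u)=(t-s)\frac{g(u,s)}{s(1-s)},\qquad\gamma_0^T(u)=(t-s)\frac{g(u,t)}{t(1-t)}.
\end{equation}
The MSM has $s=1-t=1/(1+\Lambda)$, and then both coefficients on $g$ equal $\Lambda-\Lambda^{-1}$. Also $g(1-u,s)=g(u,1-s)$.

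\begin{proof}[Proof of Theorem \ref{thm:cdf}]
For Borel $A\subseteq(0,1)$, let $N(A):=\E[p_{0|W}\mathbf 1\{F_1(y\mid W)\in A\}]$. By proposition \ref{prop:bounds}.1 and \eqref{eq:tent}, the function in \eqref{eq:K} is $K(s)=\int g(u,s)\,N(du)$. It determines $N$ by lemma \ref{lem:green}.1. The MSM with $\Lambda=1$ gives the baseline.

Since $\varphi_1(0)=\varphi_1(1)=0$, the sharp bounds under $\cR$ lie at distances $\int\varphi_1(u)\,dN$ and $\int\varphi_1(1-u)\,dN$ from the baseline. They are therefore determined. Lemma \ref{lem:green}.2 and Tonelli's theorem give \eqref{eq:convert}. The argument for $Y_0$ is the same, using the second identity in \eqref{eq:tent}.
\end{proof}

For the next proofs, note that $\int F(1-F)\,dy$ is at most the mean absolute value under $F$. So assumption \ref{assn:main} gives $\int u(1-u)\,dM_x<\infty$. By Tonelli's theorem, $\E\beta_x(T,W)=\int\gamma_x^T\,dM_x$. Using one curve in all cells gives the first inequality below, and $\gamma_x^T\le\varphi_x$ gives the second:
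\begin{equation}\label{eq:sandwich}
L^i\le\Bias^i\le U,\qquad i\in\{\marg,\joint\}.
\end{equation}
Let $k_x(s):=K_x(s)/(s(1-s))$. By \eqref{eq:tent}, the bias under the $c$-dependence model with curve $T^{s,t}$ is
\begin{equation}\label{eq:cbias}
(t-s)\,[k_1(s)+k_0(t)].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ate}]
\textbf{Sufficiency.} Let $\cR=\{T\le H\}$ with $H$ concave. Take the sequence in lemma \ref{lem:curves}.3 and let $S_n=T_1\vee\dots\vee T_n$. Then $S_n\le H$, so $S_n\in\cR$, and $\gamma_x^{S_n}$ increases to $\varphi_x$ for both $x$. Monotone convergence gives $L^{\joint}=U$. By \eqref{eq:sandwich}, both biases equal $U$.

It remains to show that the $c$-dependence bounds on the ATE alone determine $U$. Take two data distributions with the same such bounds, and mark the second with tildes. The model $(1,1)$ shows that they share $\ATE_0$. By \eqref{eq:cbias},
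\[
k_1(s)-\tilde k_1(s)=\tilde k_0(t)-k_0(t)\qquad\text{for all }s<t.
\]
Both sides must equal one constant $c$. By symmetry assume $c\ge0$. Since $\int_0^1g(u,s)\,du=s(1-s)/2$, lemma \ref{lem:green}.1 gives
\[
M_1=\tilde M_1+2c\,\Leb,\qquad\tilde M_0=M_0+2c\,\Leb.
\]
Both $\int_0^1\varphi_1$ and $\int_0^1\varphi_0$ equal the area of $\{(u,v):u<v<T(u)\text{ for some }T\in\cR\}$. Hence $U=\tilde U$, and the lower bounds agree. Changing the sign of $Y$ handles the upper bounds.

\textbf{Necessity.} Let $u_1<\dots<u_n$ be the first $n$ terms, sorted, of an enumeration of the rationals in $(0,1)$. We build two data distributions. In both, $W$ is uniform on $\{1,\dots,n\}$, $p_{1|w}=1/2$, and $Y=0$ when $X=0$. The treated outcomes are as follows.
\begin{itemize}
\item In the first, $Y=w$ in each cell $w<n$. In cell $n$, $Y$ is supported on $\{0,\dots,n\}$ with $F_1(j-1\mid n)=u_j$ for $j=1,\dots,n$.
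\item In the second, cell $w$ has $Y=w-1$ with probability $u_w$, and $Y=w$ otherwise.
\end{itemize}
Let $y\in[j-1,j)$. In both distributions, $F_1(y\mid w)$ equals $u_j$ in one cell, $1$ in $j-1$ cells, and $0$ in the rest. So $F_1(y\mid W)$ has the same law under both, for every $y$. The two distributions thus share their baselines, the measures $M_x$, and all $c$-dependence bounds on cdfs and means. They also share the bounds on the DTE, because $T$-dependence forces $Y_0=0$ almost surely.

Under either version of $\cR$, their biases are
\[
\frac1{2n}\sup_{T\in\cR}\sum_{j=1}^n\gamma_1^T(u_j)\qquad\text{and}\qquad\frac1{2n}\sum_{j=1}^n\varphi_1(u_j).
\]
Redundancy makes these equal. Let $H:=\sup_{T\in\cR}T$. There is then $S_n\in\cR$ with $H(u_j)-S_n(u_j)\le1/n$ for all $j\le n$. So $S_n\to H$ on the rationals.

It follows that $H$ is concave on the rationals in $(0,1)$, where it agrees with a continuous concave function. Since $H$ and the $S_n$ are monotone, $H$ equals that function on $(0,1)$ and $S_n\to H$ everywhere. Thus $H$ is concave. If $T\in\cT$ and $T\le H$, then $\min\{T,S_n\}\in\cR$ converges to $T$, so $T\in\cR$. Hence $\cR=\{T\in\cT:T\le H\}$.
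\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dte}]
\textbf{Step 1: Finite unions.} Fix $w$, and abbreviate $F=F_1(y\mid w)$ and $G=F_0(y-z\mid w)$. Let
\[
\alpha(b):=\sup_y\{G-bF\},\qquad\tilde\alpha(a):=\sup_y\{G-1+a(1-F)\}.
\]
Since $T_{a,b}^{-1}(v)=\max\{v/b,\,1-(1-v)/a\}$,
\begin{equation}\label{eq:max}
d_1(T_{a,b},w)=\max\{\alpha(b),\tilde\alpha(a)\},\qquad d_0(T_{a,b},w)=\max\{\alpha(b)/b,\ \tilde\alpha(a)/a\}.
\end{equation}
All four terms lie in $[0,1]$. In each maximum, the first term is nonincreasing in $b$ and the second is nondecreasing in $a$.

Fix $x$, write $d(a,b)$ for $d_x(T_{a,b},w)$, and fix $r\in[0,1]$. The indices $i$ whose first term is at most $r$ form a final segment of $\{1,\dots,n\}$. Those whose second term is at most $r$ form an initial segment. So $I:=\{i:d(a_i,b_i)\le r\}$ is a set of consecutive integers. By the same monotonicity, $d(a_{i+1},b_i)\le r$ exactly when $i$ and $i+1$ are both in $I$. A nonempty set of consecutive integers has one more element than it has adjacent pairs. Therefore
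\[
\mathbf 1\Big\{\min_id(a_i,b_i)\le r\Big\}=\sum_{i=1}^n\mathbf 1\{d(a_i,b_i)\le r\}-\sum_{i=1}^{n-1}\mathbf 1\{d(a_{i+1},b_i)\le r\}.
\]
Integrating over $r\in[0,1]$ gives
\[
\min_id(a_i,b_i)=\sum_{i=1}^nd(a_i,b_i)-\sum_{i=1}^{n-1}d(a_{i+1},b_i).
\]
The left side is $\inf_{T\in\cR}d_x(T,w)$, because $d_x$ is nonincreasing in $T$. Multiply by $p_{1-x|w}$, sum over $x$, and average over $W$. The coefficients on the right sum to one, so proposition \ref{prop:bounds}.3 gives \eqref{eq:IE}.

\textbf{Step 2: General range relaxations.} Take a dense sequence in $\{(a,b):T_{a,b}\in\cR\}$, and let $\cR_n$ be the union of its first $n$ models. Discard any pair whose interval $[a,b]$ is contained in another's. The remaining pairs can be ordered as step 1 requires.

Let $T\in\cR$, $a=\max\{T'(1),1/k\}$, and $b=\min\{T'(0),k\}$. Then $T_{a,b}\in\cR$ by the range property. Also $T_{a,b}\ge\min\{T,T_{1/k,k}\}$, and this minimum converges to $T$ as $k\to\infty$. Since $d_x$ is nonincreasing and continuous in the curve, $\inf_{\cR_n}d_x$ decreases to $\inf_\cR d_x$. By dominated convergence, $\pi_\cR(z)=\inf_n\pi_{\cR_n}(z)$. This proves the claims about upper bounds.

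\textbf{Step 3: Lower bounds.} Let $\pi^-_\cR$ denote $\pi_\cR$ computed from the outcome $-Y$. Since $\DTE(z)=\inf_{\eta>0}\P(Y_0-Y_1>-z-\eta)$ and infima commute, the sharp lower bound is
\[
\inf_{\eta>0}\pi_\cR^-(-z-\eta)=\lim_{\eta\downarrow0}\pi_\cR^-(-z-\eta).
\]
The finite linear identity from step 1 passes to this limit. The infimum over $\eta$ commutes with the infimum over $n$ in step 2. This proves the claims about lower bounds, and hence sufficiency.

\textbf{Step 4: Necessity.} Shifting the treated outcome reduces to $z=0$. Suppose $\cR$ is not a range relaxation. Then there are $T\in\cR$ and numbers
\[
T'(1)<a_0<1<b_0<T'(0)\qquad\text{with}\qquad S:=T_{a_0,b_0}\notin\cR.
\]
Otherwise, for each $T\in\cR$ other than $\id$, any curve $\tilde S$ with slopes in $[T'(1),T'(0)]$ would be a limit of members $\min\{\tilde S,T_{a_0,b_0}\}$ of $\cR$.

Let $(s,t)$ be the kink of $S$. For $\lambda\in[0,1]$, define $S_\lambda(u):=\min\{S(u),\,u+\lambda(t-s)\}$. Then $S_0=\id$ and $S_1=S$. For $0<\lambda<1$, $S_\lambda$ has slopes $b_0$, $1$, and $a_0$, with kinks at $u=\lambda s$ and $u=1-\lambda(1-s)$. Both kinks lie below $T$ when $\lambda>0$ is small. Fix such a $\lambda$. Then $S_\lambda\le T$ by concavity, so $S_\lambda\in\cR$.

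Say a cell has type $\mu\in[0,1]$ if $p_{1|w}=1/2$, the treated outcome is uniform on $[0,1]$, and the untreated outcome has cdf $S_\mu$. In such a cell,
\[
\alpha(b)=\mu s\max\{b_0-b,0\},\qquad\tilde\alpha(a)=\mu(1-s)\max\{a-a_0,0\}.
\]
By \eqref{eq:max}, $d_x(T_{a,b},w)$ is proportional to $\mu$.

Let the first data distribution have one cell, of type $\lambda$. Let the second have a cell of type $1$ with probability $\lambda$, and a cell of type $0$ otherwise. Their $c$-dependence upper bounds on $\DTE(0)$ agree. All their lower bounds are zero. Indeed, under unconfoundedness we may take $Y_0=S_\mu^{-1}(V)\le V$ and $Y_1=V+\eta\bmod1$ with $V$ uniform, which gives $\DTE(0)\le\eta$.

In the first distribution $\pi_\cR(0)=0$, by using the curve $S_\lambda$. In the second,
\[
\pi_\cR(0)\ge\frac\lambda2\inf_{\tilde T\in\cR}\sup_u\{S(u)-\tilde T(u)\}.
\]
If this infimum were zero, then $\min\{S,\tilde T_n\}\to S$ for some $\tilde T_n\in\cR$, contradicting $S\notin\cR$. So the two upper bounds under $\cR$ differ.
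\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
The displayed set is a range relaxation. It is also a convex order relaxation, with $H(u)=\min\{bu,1-a(1-u)\}$, omitting the first term if $b=\infty$.

Conversely, let $\cR\ne\{\id\}$ be of both kinds. Put $a=\inf_\cR T'(1)$ and $b=\sup_\cR T'(0)$, so that $a<1<b$. Given $a<a_0<1<b_0<b$, choose $S,T\in\cR$ with $S'(1)<a_0$ and $T'(0)>b_0$. The convex order property gives $S\vee T\in\cR$. This curve satisfies both slope inequalities, so the range property gives $T_{a_0,b_0}\in\cR$. Any curve $\tilde S$ with slopes in $[a,b]$ is a limit of curves $\min\{\tilde S,T_{a_0,b_0}\}$, and hence is in $\cR$.
\end{proof}

\section{Proofs for Section \ref{sec:analytical}}

\begin{lemma}[Two Extreme Data Distributions]\label{lem:extreme}
Take any two baseline means, and any measures $M_1,M_0$ on $(0,1)$ with $m_x:=\int u(1-u)\,dM_x<\infty$. There are two data distributions with these means and measures such that, for every relaxation and version, $\Bias^i=L^i$ in the first and $\Bias^i=U$ in the second.
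\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
Both have $p_{1|w}=1/2$. The first has no covariates. Let $F_x$ have the quantile function $Q_x$ defined by $Q_x(t)-Q_x(s)=2M_x([s,t))$ for $s<t$. It is integrable because $m_x<\infty$, and we choose its additive constant to match the mean. Since $\{y:s\le F_x(y)<t\}=[Q_x(s),Q_x(t))$, this distribution has measures $M_x$. With one cell, $\Bias^i=L^i$ by proposition \ref{prop:bounds}.2.

In the second, $W=(J,V)$ with $J$ uniform on $\{0,1\}$. Given $J=x$, let $V$ have law $u(1-u)M_x(du)/m_x$. In cell $(x,u)$, both arms have their baseline means. The outcome in arm $1-x$ is constant. The outcome in arm $x$ takes two values that are $4m_x/(u(1-u))$ apart, with probability $u$ on the lower one. If $m_x=0$, make both outcomes constant when $J=x$.

The mean absolute deviation of arm $x$ in cell $(x,u)$ is $8m_x$, so $\E|Y|<\infty$. This distribution has measures
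\[
\frac12\cdot\frac12\cdot\frac{4m_x}{u(1-u)}\cdot\frac{u(1-u)M_x(du)}{m_x}=M_x(du).
\]
In cell $(x,u)$, $\beta_{1-x}$ vanishes and $\beta_x(T,w)$ is a multiple of $\gamma_x^T(u)$. Its supremum over $\cR$ is the same multiple of $\varphi_x(u)$. Hence $\Bias^i=U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
By proposition \ref{prop:bounds}.2, equation \eqref{eq:tent}, and lemma \ref{lem:green}.1, two data distributions share their $c$-dependence bounds on both means exactly when they share the baseline means and $(M_1,M_0)$. Now apply \eqref{eq:sandwich} and lemma \ref{lem:extreme}. For intermediate values, add a covariate that selects one of the two extreme distributions at random. This preserves the means and the $M_x$, and averages the biases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
\textbf{The inequality.} Let $\Psi(r):=\int_0^r\min\{1,C/v\}\,dv$. This function is concave, and $\Psi(r)=C(1+\log(r/C))$ for $r\ge C$. Let $\nu(du):=(1-u)M_1(du)$, with total mass $B_1$, and let $h(u):=\nu([u,1))$.

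By lemma \ref{lem:curves}.4 and \eqref{eq:cbias}, $\varphi_1(u)k_1(u)\le C$. Keeping only the part of $M_1$ on $[u,1)$ shows that $k_1(u)\ge h(u)/(1-u)$. Since also $\varphi_1(u)\le1-u$,
\[
\int\varphi_1\,dM_1\le\int\min\{1,C/h(u)\}\,\nu(du).
\]
The set $\{u:h(u)\le v\}$ is empty or an interval with right endpoint $1$, and its $\nu$-measure is at most $v$. So $h$ under $\nu$ stochastically dominates Lebesgue measure on $[0,B_1]$. The last integral is therefore at most $\Psi(B_1)$. The same argument, with $\nu(du)=uM_0(du)$ and $h(u)=\nu((0,u])$, gives $\int\varphi_0\,dM_0\le\Psi(B-B_1)$. By concavity, $U\le2\Psi(B/2)$, as claimed.

\textbf{Sharpness.} Fix $C$, $B$, an integer $n$, and $\eta\in(0,1)$. Let $q=B/(2n)$. For $j=1,\dots,n$ and small $\varepsilon>0$, let
\[
s_j=\varepsilon^j,\qquad t_j=(1-\eta)\min\{1,C/(jq)\}.
\]
Let $M_1=q\sum_j\delta_{s_j}$ and $M_0=q\sum_j\delta_{1-s_j}$, and use the second distribution in lemma \ref{lem:extreme}. Its bias under $\cT$ is less than $B$. Let $\cR$ be the union of the $c$-dependence models with curves $T^{s_j,t_j}$ and $T^{1-t_j,1-s_j}$.

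As $\varepsilon\downarrow0$, we have $k_1(s_j)\to jq$ and $k_0(t_j)\to0$. By \eqref{eq:cbias}, the bias under $T^{s_j,t_j}$ tends to $t_jjq\le(1-\eta)C$. The curve $T^{1-t_j,1-s_j}$ has the same bias by symmetry. So for small $\varepsilon$, every $c$-dependence model in $\cR$ has bias at most $C$. Meanwhile
\[
\Bias^i=U\ge2q\sum_{j=1}^n(t_j-s_j).
\]
Let $\varepsilon\downarrow0$, then $n\to\infty$, then $\eta\downarrow0$. The right side tends to $2\Psi(B/2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rosenbaum}]
\textbf{Step 1: Reduction.} Let $H(u)=\Gamma u/(1+(\Gamma-1)u)$. Its inverse is the convex function $G(t)=t/(\Gamma-(\Gamma-1)t)=1-H(1-t)$. The curves $T^{s,t}$ with $t=H(s)$ have slope ratio $\Gamma$, and every member of $\cR_\Gamma$ lies below one of them. Hence $\varphi_1=H-\id$ and $\varphi_0=\id-G$. Define
\[
\omega(t,v):=\frac{g(t,v)}{v(1-v)}=\min\Big\{\frac tv,\frac{1-t}{1-v}\Big\}.
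\]
We have $\varphi_1(u)=(\Gamma-1)u(1-H(u))=(1-\Gamma^{-1})(1-u)H(u)$. Using this in \eqref{eq:tent}, and its mirror image for $\varphi_0$, these curves satisfy
\[
\gamma_1^T(u)=\varphi_1(u)\,\omega(t,H(u)),\qquad\gamma_0^T(v)=\varphi_0(v)\,\omega(s,G(v)).
\]
Let $\sigma(t):=1-G(t)$, a decreasing involution of $[0,1]$. Let $\nu_1$ be the image of $\varphi_1\,dM_1$ under $H$, and $\nu_0$ the image of $\varphi_0\,dM_0$ under $\sigma$. Put $f_x(t):=\int\omega(t,v)\,\nu_x(dv)$. Since $\omega(s,u)=\omega(1-s,1-u)$,
\[
U=|\nu_1|+|\nu_0|,\qquad L^{\marg}=\sup f_1+\sup f_0,\qquad L^{\joint}=\sup_t\{f_1(t)+f_0(\sigma(t))\},
\]
where $|\nu|$ is total mass. Each $\varphi_x(u)$ is within constant factors of $u(1-u)$. So $\nu_1$ and $\nu_0$ are finite, and by lemma \ref{lem:extreme} every pair of finite measures on $(0,1)$ occurs.

\textbf{Step 2: Marginal version.} Since $\int_0^1\omega(t,v)\,dt=1/2$, we have $\sup f_x\ge|\nu_x|/2$. The measures $\nu_1=\delta_\varepsilon+\delta_{1-\varepsilon}$ and $\nu_0=0$ give $U=2$ and $L^{\marg}=1/(1-\varepsilon)$. So the supremum of the ratio is $2$.

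\textbf{Step 3: Upper bound for the joint version.} The left side of \eqref{eq:tau} is decreasing in $\tau$ and the right side is increasing. At $1/2$ the left side is larger, because $G<\id$ on $(0,1)$. The fixed point of $\sigma$ is $t_*=\sqrt\Gamma/(1+\sqrt\Gamma)$, and $G'(t_*)=1$. The tangent at $t_*$ gives $G(t)\ge\max\{t+1-2t_*,0\}$, strictly on $(0,t_*)$. Hence $2\int_0^{t_*}G>(1-t_*)^2$. So $\tau$ exists, is unique, and satisfies $1/2<\tau<t_*<\sigma(\tau)$.

Let $\lambda$ be twice Lebesgue measure on $(0,\tau]$, plus the image of that measure under $\sigma$. It is $\sigma$-invariant and has mass $4\tau$. Its density is $2$ on $(0,\tau)$, zero on $(\tau,\sigma(\tau))$, and $2G'\ge2$ on $(\sigma(\tau),1)$. Define the continuously differentiable function
\[
q(v):=\int g(t,v)\,\lambda(dt)-v(1-v).
\]
Then $q(0)=q(1)=0$, and $q''$ is $2$ minus the density of $\lambda$. By \eqref{eq:tau},
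\[
q'(0)=\int(1-t)\,\lambda(dt)-1=-(1-\tau)^2+2\int_0^\tau G=0.
\]
So $q=0$ on $[0,\tau]$, $q(v)=(v-\tau)^2$ on $[\tau,\sigma(\tau)]$, and $q$ is concave on $[\sigma(\tau),1]$. Thus $q\ge0$. Setting $\omega(t,0):=1-t$, we conclude that
\begin{equation}\label{eq:dual}
\int\omega(t,v)\,\lambda(dt)\ge1\text{ for }v\in[0,1),\qquad\text{with equality for }v\le\tau.
\end{equation}
By $\sigma$-invariance, $4\tau L^{\joint}\ge\int(f_1+f_0)\,d\lambda\ge U$.

\textbf{Step 4: Sharpness.} Let $c=1/(1-\tau+G(\tau))$, and define
\[
f(t)=1-cG(t)\text{ on }[0,\tau],\qquad f(t)=c(1-t)\text{ on }[\tau,1].
\]
This function is continuous. It is concave, because $G$ is convex and $G'(\tau)<1$. Apply lemma \ref{lem:green}.2 to $f(t)-(1-t)$. This gives $f(t)=\int\omega(t,v)\,\nu(dv)$ for a finite measure $\nu$ on $[0,\tau]$ with a unit atom at zero.

For $t\le\tau$, we have $f(\sigma(t))=cG(t)$, so $f(t)+f(\sigma(t))=1$. By symmetry the sum also equals $1$ for $t\ge\sigma(\tau)$. In between it equals $c(1-t+G(t))$, which is convex and hence at most $1$. By \eqref{eq:dual},
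\[
2|\nu|=\int\{f(t)+f(\sigma(t))\}\,\lambda(dt)=4\tau.
\]
Let $\nu_1=\nu_0$ be $\nu$ with its atom at zero moved to $\varepsilon$. Then $U=4\tau$. Since $\omega(t,\varepsilon)\le(1-t)/(1-\varepsilon)$, we have $L^{\joint}\le1/(1-\varepsilon)$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $\ell=\log\bar\Lambda$ and $\xi_s=\log(s/(1-s))$. Define
\[
\psi(\xi_s):=\frac{K_1(s)+K_0(1-s)}{\sqrt{s(1-s)}}.
\]
By \eqref{eq:tent}, the distances from $\ATE_0$ to the lower and upper MSM bounds are $\psi(-\log\Lambda)$ and $\psi(\log\Lambda)$, times a positive factor that depends only on $\Lambda$. Note that
\begin{equation}\label{eq:exp}
g(u,s)=\sqrt{u(1-u)s(1-s)}\;e^{-|\xi_u-\xi_s|/2}.
\end{equation}

\textbf{Upper bound.} By \eqref{eq:exp}, $\psi(\xi)\le e^{|\xi-\xi'|/2}\psi(\xi')$. The listed checks give $\psi$ at $m$ points, and every $\xi\in[-\ell,\ell]$ is within $\ell/m$ of one of them. So two functions $\psi$ that agree at these points have ratio at most $e^{\ell/m}=\bar\Lambda^{1/m}$ on $[-\ell,\ell]$.

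\textbf{Lower bound.} Choose $s_0<\dots<s_m$ so that the $\xi_{s_j}$ are equally spaced from $-\ell$ to $\ell$. Let $r=e^{-\ell/m}$ and $c=(r+r^{-1})/2$. The matrix $A_{jk}=r^{|j-k|}$ has a tridiagonal inverse, and for $0<j<m$,
\[
(1-r^2)(A^{-1}v)_j=(1+r^2)v_j-r(v_{j-1}+v_{j+1}).
\]
For $j=0$ and $j=m$ the right side is replaced by $v_0-rv_1$ and $v_m-rv_{m-1}$. Hence $A^{-1}v\ge0$ for every $v$ in the cube $[1,c]^{m+1}$.

For such $v$, take the first distribution in lemma \ref{lem:extreme} with zero means, $M_0=0$, and
\[
M_1=\sum_j\frac{(A^{-1}v)_j}{\sqrt{s_j(1-s_j)}}\,\delta_{s_j}.
\]
By \eqref{eq:exp}, $\psi(\xi_{s_j})=v_j$. Up to sign, each check is a supremum of linear functions of $v$ with uniformly bounded coefficients. So the $m$ checks define a continuous map from the cube to $\R^m$.

The Borsuk--Ulam theorem states that a continuous map from the $m$-sphere to $\R^m$ takes equal values at some antipodal pair. Apply it to the boundary of the cube. We obtain two opposite boundary points with identical checks. In some coordinate, one point equals $1$ and the other equals $c$. So the error factor is at least $c$. If that coordinate has $\xi_{s_j}=0$, let $\Lambda\downarrow1$ and use continuity of $\psi$.
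\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
\textbf{Part 1:} Write $P=p_{1|W}$ and $S=F_1(y\mid W)$. Where $S\in\{0,1\}$, the curve does not affect the bound and can be replaced by $\id$. Elsewhere, by lemma \ref{lem:curves}.4, replacing $T_W$ by $T^{S,T_W(S)}$ keeps the upper bound and does not raise the cost. By steps 1 and 2 of the proof of proposition \ref{prop:bounds}, the distance from the baseline to the sharp upper bound is the supremum of
\[
\E[(1-P)(V-S)\mathbf 1\{0<S<1\}]\quad\text{subject to}\quad\E[\kappa(P,T^{S,V})\mathbf 1\{0<S<1\}]\le\bar\kappa,
\]
over functions $V$ of $W$ with values in $[S,1)$ on the event $\{0<S<1\}$.

Replacing $V$ by $\E(V\mid P,S)$ keeps the objective. By Jensen's inequality it does not raise the cost. So the supremum depends only on the law of $(P,S)$ restricted to $\{0<S<1\}$. The lower bound is the same problem with $1-S$ in place of $S$.

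For a Borel set $A$, impose the MSM on $\{P\in A\}$ and unconfoundedness elsewhere. The resulting bounds give $\E[(1-P)\mathbf 1\{P\in A\}g(S,s)]$ for all $s$. By lemma \ref{lem:green}.1, these quantities determine that restricted law.

\textbf{Part 2:} Every data distribution in the class has the same $M_x$, so its bias is at most $B$. Let $\mu_x(w)=\E(Y\mid X=x,W=w)$. Let $J$ be an independent Bernoulli variable with mean $\varepsilon$. Use covariates $(W,J)$ and the outcome
\[
\mu_X(W)+\frac J\varepsilon\big(Y-\mu_X(W)\big).
\]
This keeps the baseline means and the propensity score, and multiplies $\beta_x(T,w)$ by $J/\varepsilon$. The same is true after changing the sign of the outcome. So the $c$-dependence bounds on both means are unchanged.

Fix $\Lambda$. Use the curve $T_{1/\Lambda,\Lambda}$ when $J=1$ and $\id$ otherwise. Its cost is $\varepsilon\,\E\kappa(p_{1|W},T_{1/\Lambda,\Lambda})$, which is within the budget for small $\varepsilon$. Its bias equals the MSM bias of the original distribution. That bias increases to $B$ as $\Lambda\to\infty$.
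\end{proof}

\end{document}
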